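\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{defn}{Definition}[section]
\numberwithin{equation}{section}
\newcommand{\cP}{\mathcal P}
\newcommand{\cK}{\mathcal K}
\newcommand{\cC}{\mathcal C}
\newcommand{\one}{\mathbf 1}
\newcommand{\Ex}{\mathbb E}
\newcommand{\Ch}{\mathsf T}

\title{Complete Tests and Optimal Bounds for Contagion\\ in Observational Social Network Studies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ver Steeg and Galstyan bound the strength of contagion, under arbitrary latent homophily, by a sequence of linear programs that converges to the best bound the observed distribution allows. This leaves open whether that bound detects the contagion actually present, and how far it lies from the truth. We answer both questions when no action has probability zero or one. With six time steps, one explicit equality detects every pattern of contagion, including effects of mixed sign. With five, no test can. If the effects take $k$ unknown values, a $k\times k$ eigenvalue problem recovers the largest exactly from $4k$ time steps, and $4k-1$ steps are too few. For general populations we find the optimal accuracy, up to constants, in terms of the numbers of time steps and of sampled pairs. Complete tests of finite length also exist for non-binary actions and for mutual influence.
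\end{abstract}

Friends may act alike because one influences the other, or because hidden traits made them friends. Shalizi and Thomas showed that the two mechanisms are generically confounded \cite{st}. Ver Steeg and Galstyan (VG) showed that, for stationary Markov dynamics, one can nevertheless bound the strength of contagion from below \cite{vg}. Their main result is a hierarchy of linear programs (LPs) whose bounds approach the best possible ones as the degree of the certificates grows. It gives no degree at which one can stop, and the LPs grow exponentially with the number of time steps. More seriously, the best possible bound can be zero although contagion is present.

We work in the same model and compare the bounds with the true effects. Our tests are in closed form and are valid under exactly the assumptions of VG. If every action has positive probability, the test for contagion is also \emph{complete}: its expectation is nonzero whenever a positive fraction of pairs is subject to influence. Theorem~\ref{thm:main} gives the exact number of time steps needed for complete tests and exact bounds. Theorem~\ref{thm:rate} gives the optimal error when the effects are unrestricted.

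\section{Model and Method}

Alice and Bob are joined by a directed edge, and we record their binary actions $A=A_{1:T}$ and $B=B_{1:T}$. Given their hidden attributes, Alice follows a time-homogeneous Markov chain, and Bob's next action depends on the current actions of both. The attributes enter only through the probabilities
\begin{align*}
\pi_a&=P(A_1=a), & p_a&=P(A_t=a\mid A_{t-1}=a),\\
\rho_b&=P(B_1=b), & s_{ab}&=P(B_t=b\mid A_{t-1}=a,\ B_{t-1}=b).
\end{align*}
We call $x=(\pi_0,\rho_0,p_0,p_1,s_{00},s_{01},s_{10},s_{11})\in[0,1]^8$ the \emph{type} of the pair. A pair of type $x$ produces $(A,B)$ with probability
\[
f_{AB}(x)=\pi_{A_1}\rho_{B_1}\prod_{t=2}^T P(A_t\mid A_{t-1})\,P(B_t\mid A_{t-1},B_{t-1}),
\]
which is a polynomial in $x$. A \emph{population} is any probability measure $\mu$ on types, so edge formation may depend on the attributes in any way. The observed distribution is $P_\mu=\int f\,d\mu$. An \emph{observable} is a function $c(A,B)$, and its expectation is $\langle c\rangle_{P_\mu}=\int c\cdot f\,d\mu$. An observable for a shorter study is applied to a longer one by ignoring the later steps.

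When $B_{t-1}=b$, changing $A_{t-1}$ from $0$ to $1$ changes the probability of $B_t=1$ by the \emph{effect} $\tau_b$, where
\[
\tau_0=s_{00}-s_{10},\qquad \tau_1=s_{11}-s_{01}.
\]

\begin{defn}
For compact $S\subseteq[-1,1]$, let $\cK_S$ be the set of types with $\tau_0,\tau_1\in S$, and let $\cP_S=\{P_\mu:\mu(\cK_S)=1\}$, the convex hull of $f(\cK_S)$. A type is \emph{regular} if it lies in $(0,1)^8$, and \emph{$\kappa$-regular} if it lies in $[\kappa,1-\kappa]^8$. A population is regular, or $\kappa$-regular, if almost all of its types are.
\end{defn}

For an interval $\Delta$, the set $\cP_\Delta$ is VG's class of $\Delta$-causal models, and $\cP_0=\cP_{\{0\}}$ is their non-causal class. The true strength of contagion and the best possible lower bound on it are
\[
\tau^*(\mu)=\operatorname*{ess\,sup}_{\mu}\max(\tau_0,\tau_1),\qquad
L_T(\mu)=\inf\{\delta\ge-1: P_\mu\in\cP_{[-1,\delta]}\}.
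\]
Statements about the smallest effect follow by exchanging the labels of Alice's actions.

We use regularity only to prove that tests have power, never that they are valid. Some such condition is unavoidable: if Alice never takes action $1$, then $s_{10}$ and $s_{11}$ leave no trace in the data.

\subsection{Simple Example}

Take $T=6$ and
\begin{equation}\label{eq:six}
c^\star=\one\{B_1=B_2=B_3=B_4\}\,\big(\one\{A=011000\}-2\cdot\one\{A=001100\}+\one\{A=000110\}\big).
\end{equation}
Alice's three strings have the same first symbol and the same transition counts, so they are equally likely under every type. Their first three symbols differ. Given these strings, Bob starts at $b$ and stays there for three transitions with probabilities $\rho_bs_{0b}s_{1b}^2$, $\rho_bs_{0b}^2s_{1b}$ and $\rho_bs_{0b}^3$, respectively. Hence
\begin{equation}\label{eq:square}
c^\star\cdot f(x)=\pi_0\,p_0^2\,p_1(1-p_0)(1-p_1)\,\big(\rho_0s_{00}\,\tau_0^2+\rho_1s_{01}\,\tau_1^2\big).
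\end{equation}
This vanishes for every non-causal type. It is never negative, so contagion in one subpopulation cannot cancel contagion in another.

\subsection{Finding Complete Tests}

The same rearrangement produces any polynomial in the effect, multiplied by a weight. For $m\ge1$, put
\[
w_{b,m}(x)=\pi_0\,\rho_b\,p_0^m\,p_1^{m-1}(1-p_0)(1-p_1)\,s_{0b}.
\]
This weight is non-negative, and it is positive on regular types.

\begin{lemma}\label{lem:moments}
Let $T\ge2m+2$ and $b\in\{0,1\}$. For every polynomial $h$ of degree at most $m$, there is an observable $c$ with $c\cdot f=w_{b,m}\,h(\tau_b)$.
\end{lemma}

\begin{proof}
For $i,j\ge0$ with $i+j\le m$, consider the event
\[
A_{1:2m+2}=0^{i+1}\,1^m\,0^{m+1-i},\qquad B_1=\dots=B_{i+j+2}=b.
\]
Alice makes $m$ transitions $0\to0$, $m-1$ transitions $1\to1$, and one switch in each direction. Bob's first $i+j+1$ transitions are driven by $i+1$ zeros and $j$ ones, and his later actions sum out. The event therefore has probability $w_{b,m}\,s_{0b}^i\,s_{1b}^j$. Since $\tau_b=\pm(s_{0b}-s_{1b})$, the polynomial $h(\tau_b)$ is a linear combination of these monomials $s_{0b}^is_{1b}^j$.
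\end{proof}

In particular, if $T\ge4k$, then the numbers $y_{b,j}=\int w_{b,2k-1}\,\tau_b^j\,d\mu$, for $0\le j\le2k-1$, are explicit linear functions of $P_\mu$. Define
\begin{equation}\label{eq:eig}
\ell_k(\mu)=\min\Big\{\delta\ge-1:\ \big(\delta\,y_{b,i+j}-y_{b,i+j+1}\big)_{0\le i,j<k}\succeq0\ \text{ for }b=0,1\Big\}.
\end{equation}
For each $b$ this is a $k\times k$ generalized eigenvalue problem, built from the probabilities of $O(k^2)$ events. At the coefficient vector of a polynomial $g$ of degree less than $k$, the quadratic form of the matrix is
\begin{equation}\label{eq:form}
\int w_{b,2k-1}\,(\delta-\tau_b)\,g(\tau_b)^2\,d\mu.
\end{equation}
This depends only on $P_\mu$, and it is non-negative if $P_\mu\in\cP_{[-1,\delta]}$. So for every population, regular or not,
\begin{equation}\label{eq:valid}
\ell_k(\mu)\le L_T(\mu)\le\tau^*(\mu)\qquad(T\ge4k).
\end{equation}

\subsection{Exchangeable Sequences}

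Two strings are \emph{partially exchangeable} if they share their first symbol and their transition counts $N_{ij}$. Given $A_1=0$, each string in an equivalence class $\cC$ has probability
\[
q_\cC(p)=p_0^{N_{00}}\,p_1^{N_{11}}(1-p_0)^{N_{01}}(1-p_1)^{N_{10}}.
\]
The next fact is essentially the rank computation of Browning and Carro \cite{bc14}.

\begin{lemma}\label{lem:indep}
The polynomials $q_\cC$, for the classes of strings of length $T$ that start at $0$, are linearly independent.
\end{lemma}

\begin{proof}
The term of lowest total degree in $q_\cC$ is $p_0^{N_{00}}p_1^{N_{11}}$. It determines $\cC$, because the remaining $T-1-N_{00}-N_{11}$ transitions are switches, and these alternate beginning with $0\to1$. In a nontrivial linear combination, the terms of lowest total degree therefore cannot cancel.
\end{proof}

\subsection{When No Test Exists}

Lemma~\ref{lem:moments} uses very few of the $4^T$ outcomes. We now show that using the others cannot save even one time step.

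Let $\Delta\subseteq[-1,1]$ be a closed interval of positive length, and let $S\subset\Delta\cap(-1,1)$ be finite and nonempty. For $\sigma\in S$, set $e_\sigma=2$ if $\sigma$ is interior to $\Delta$, and $e_\sigma=1$ if it is an endpoint. Put
\[
m=\sum_{\sigma\in S}e_\sigma,\qquad h(z)=\prod_{\sigma\in S}(z-\sigma)^{e_\sigma}.
\]

\begin{lemma}\label{lem:none}
Let $T\le2m+1$. If $c\cdot f$ is non-negative on $\cK_\Delta$ and zero on $\cK_S$, then it is identically zero.
\end{lemma}

\begin{proof}
We may take $T=2m+1$. Write $c\cdot f=\sum_{a,b}\pi_a\rho_bF_{ab}(p,s)$. Setting $\pi_a=\rho_b=1$ shows that each $F_{ab}$ satisfies the hypotheses. Relabeling either actor's actions replaces $(\Delta,S)$ by $(-\Delta,-S)$ and preserves $m$. So it suffices to prove that $F=F_{00}$ is zero.

Group Alice's strings into classes, to get $F=\sum_\cC q_\cC(p)\,G_\cC(s)$. Here $G_\cC$ is a linear combination of the probabilities of Bob's paths from $B_1=0$, given strings $A\in\cC$. All strings in $\cC$ have the same number $n_a=N_{a0}+N_{a1}$ of symbols $a$ among $A_1,\dots,A_{T-1}$, and $n_0+n_1=2m$. We record four facts.
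\begin{enumerate}
\item[(i)] $G_\cC$ has total degree at most $n_a$ in the pair $(s_{a0},s_{a1})$.
\item[(ii)] $G_\cC$ has degree at most $n_0-1$ in $s_{01}$, because Bob's first transition uses $s_{00}$.
\item[(iii)] At $s_{00}=0$ and $s_{01}=s_{11}=1$, $G_\cC$ does not depend on $s_{10}$, because Bob's path is then $011\cdots1$ with certainty.
\item[(iv)] By Lemma~\ref{lem:indep}, $G_\cC$ is a linear combination of finitely many specializations $F(p^{(i)},\cdot)$.
\end{enumerate}
Derivatives below are taken in the coordinates $(p_0,p_1,s_{00},s_{01},\tau_0,\tau_1)$.

First we show that $F$ vanishes on the whole hyperplane $\tau_0=\sigma$, for each $\sigma\in S$. Let $\sigma'\in S$. The affine subspace $\{\tau_0=\sigma,\ \tau_1=\sigma'\}$ meets the open cube in a nonempty relatively open set, on which $F=0$. If $\sigma'$ is interior to $\Delta$, non-negativity forces $\partial F/\partial\tau_1=0$ there too. These polynomial identities extend to the whole subspace. Hence $h(\tau_1)$ divides the restriction of $F$ to $\tau_0=\sigma$, and by (iv) it divides the restriction of each $G_\cC$. A nonzero multiple of $h(s_{11}-s_{01})$ has degree at least $m$ in $s_{01}$ and at least $m$ in $s_{11}$. The restriction only substitutes $s_{10}=s_{00}-\sigma$, so by (i) and (ii) these two degrees sum to at most $2m-1$. Each restriction is therefore zero.

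Next let $\sigma\in S$ be interior to $\Delta$. Non-negativity now gives $\partial F/\partial\tau_0=0$ at the points of the open cube with $\tau_0=\sigma$ and $\tau_1$ interior to $\Delta$, and hence on the whole hyperplane. Thus $h(\tau_0)$ divides $F$, and by (iv) it divides each $G_\cC$. By (i), a nonzero quotient has degree at most $n_a-m$ in $(s_{a0},s_{a1})$, for $a=0,1$. These two bounds sum to zero, so $G_\cC$ is a constant multiple of $h(s_{00}-s_{10})$. Since $h(-s_{10})$ is not constant, (iii) shows that the multiple is zero.
\end{proof}

Convexity turns the absence of a certificate into a pair of indistinguishable populations.

\begin{lemma}\label{lem:hide}
Let $T\le2m+1$, and let $U$ be the set of regular types with both effects interior to $\Delta$. There is a regular population $\mu$, with support $\cK_S$, that has the following property. Every $x\in U$ is an atom of a finitely supported population $\nu$ on $U$ with $P_\nu=P_\mu$.
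\end{lemma}

\begin{proof}
The set $\cK_S$ is a finite union of affine slices of the cube, each meeting the open cube. Let $\mu$ be the average of the uniform distributions on these slices.

Suppose $P_\mu$ lies on the relative boundary of $\cP_\Delta$. Then some affine function is non-negative on $\cP_\Delta$, zero at $P_\mu$, and not identically zero on $\cP_\Delta$. Since probabilities sum to one, it can be written $P\mapsto\langle c\rangle_P$. We have $c\cdot f\ge0$ on $\cK_\Delta$ and $\int c\cdot f\,d\mu=0$, so $c\cdot f$ vanishes on $\cK_S$. This contradicts Lemma~\ref{lem:none}.

So $P_\mu$ lies in the relative interior of $\cP_\Delta$, and so does $P'=(P_\mu-\epsilon f(x))/(1-\epsilon)$ for small $\epsilon>0$. Since $U$ is dense in $\cK_\Delta$, the convex hull of $f(U)$ has closure $\cP_\Delta$. A convex set in finite dimension contains the relative interior of its closure. Hence $P'$ is a finite mixture of points of $f(U)$, and $P_\mu=\epsilon f(x)+(1-\epsilon)P'$ gives $\nu$.
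\end{proof}

\section{Results}

\subsection{When Contagion Cannot Look Like Homophily}

In the main theorem, $k$ counts only the values of the effects. The population may still contain a continuum of types, with any dependence between the effects and the other parameters.

\begin{theorem}\label{thm:main}
Let $S\subset(-1,1)$ have $k\ge1$ elements.
\begin{enumerate}
\item[(a)] If $T\ge4k+2$, there is an observable $c_S$ whose expectation is zero on $\cP_S$ and positive under every regular population $\mu$ with $\mu(\cK_S)<1$.
\item[(b)] If $T\le4k+1$, every regular type, whatever its effects, is an atom of a regular population $\nu$ with $P_\nu\in\cP_S$.
\item[(c)] If $T\ge4k$, then $\ell_k(\mu)=L_T(\mu)=\tau^*(\mu)$ for every regular population $\mu$ on $\cK_S$. Computing $\ell_k$ does not require knowing $S$.
\item[(d)] If $T\le4k-1$, some regular population $\mu$ on $\cK_S$ has $L_T(\mu)<\tau^*(\mu)$.
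\end{enumerate}
\end{theorem}

\begin{proof}
(a) Lemma~\ref{lem:moments} with $m=2k$ gives an observable with
\[
c_S\cdot f=\sum_{b=0}^1w_{b,2k}\prod_{\sigma\in S}(\tau_b-\sigma)^2.
\]
This is zero on $\cK_S$ and positive on all other regular types.

(b) Apply Lemma~\ref{lem:hide} with $\Delta=[-1,1]$. Then $m=2k$, and $U$ is the set of all regular types.

(c) We have $\tau^*\in S$, and $\mu(\tau_b=\tau^*)>0$ for some $b$. Take $g(z)=\prod_{\sigma\in S\setminus\{\tau^*\}}(z-\sigma)$. Then Eq.~\ref{eq:form} equals
\[
(\delta-\tau^*)\,g(\tau^*)^2\int_{\{\tau_b=\tau^*\}}w_{b,2k-1}\,d\mu,
\]
which is negative for every $\delta<\tau^*$. So $\ell_k\ge\tau^*$, and Eq.~\ref{eq:valid} gives equality.

(d) Apply Lemma~\ref{lem:hide} with $\Delta=[-1,\max S]$, so that $m=2k-1$. We get $P_\mu=P_\nu$, where $\tau^*(\mu)=\max S$ and $\nu$ has finitely many types, all with smaller effects. Hence $L_T(\mu)\le\tau^*(\nu)<\tau^*(\mu)$.
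\end{proof}

The case $S=\{0\}$ is the question of whether there is any contagion. Following VG, call $P$ \emph{jointly partially exchangeable} if $P(A,B)$ is unchanged when $A$ and $B$ are replaced by partially exchangeable strings. VG suggested that checking this symmetry might suffice as $T\to\infty$. For regular populations in the contagion model, it suffices at $T=6$, and only one equality has to be checked.

\begin{corollary}\label{cor:six}
For $T\ge6$ and regular $\mu$, the following are equivalent:
\begin{enumerate}
\item[(i)] $\tau_0=\tau_1=0$ almost surely;
\item[(ii)] $P_\mu\in\cP_0$;
\item[(iii)] $P_\mu$ is jointly partially exchangeable;
\item[(iv)] $\langle c^\star\rangle_{P_\mu}=0$.
\end{enumerate}
For $T\le5$, (ii) does not imply (i).
\end{corollary}

\begin{proof}
Clearly (i) implies (ii). A non-causal type gives two independent Markov chains, so (ii) implies (iii). The three strings in Eq.~\ref{eq:six} all end in $0$ and remain partially exchangeable after any common continuation, so (iii) implies (iv). Eq.~\ref{eq:square} shows that (iv) implies (i). The last claim is Theorem~\ref{thm:main}(b).
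\end{proof}

Since $c^\star$ is fixed in advance and takes values in $[-2,1]$, Hoeffding's inequality applies directly. Given $M$ independent pairs, reject $\cP_0$ when the sample mean of $c^\star$ exceeds $3\sqrt{\log(1/\alpha)/(2M)}$. This test has level $\alpha$. For a $\kappa$-regular population, Eq.~\ref{eq:square} gives $\langle c^\star\rangle\ge\kappa^8V$, where $V=\int(\tau_0^2+\tau_1^2)\,d\mu$. So the power is at least $1-\alpha$ once $M\ge18\kappa^{-16}V^{-2}\log(1/\alpha)$. For fixed $T$, the order $V^{-2}$ cannot be improved (see the end of Appendix~\ref{app:rate}).

\subsection{Comparison with the Linear Programs}

At degree $d$, the LP of VG excludes $P_\mu$ from $\cP_\Delta$ by finding an identity
\begin{equation}\label{eq:lp}
-\gamma+\langle c\rangle_{P_\mu}-c\cdot f(x)=\sum_i\lambda_i\,\Pi_i(x),\qquad\gamma>0,\quad\lambda_i\ge0,\quad|c|\le1.
\end{equation}
The $\Pi_i$ are the products of at most $d$ of the affine functions that define $\cK_\Delta$. For $\cP_0$, one first substitutes $s_{0b}=s_{1b}$.

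If $T\ge6$ and $\mu$ is regular with some contagion, then $c=c^\star/2$ solves Eq.~\ref{eq:lp} for $\cP_0$ with all $\lambda_i=0$. So on these populations the hierarchy is already exact at degree zero, and one certificate serves for all of them.

For the strength of contagion, Eq.~\ref{eq:eig} can beat \emph{every} finite degree. Let $\mu$ be as in Theorem~\ref{thm:main}(c), and suppose that a positive fraction of pairs has both effects below $\tau^*$. Fix $d$ and take $\Delta=[-1,\delta]$. At $\delta=\tau^*$, each of the finitely many integrals $\int\Pi_i\,d\mu$ is positive. They remain positive for all $\delta$ close to $\tau^*$. Integrating Eq.~\ref{eq:lp} against $\mu$ would then give $-\gamma\ge0$, so no such $\delta$ is excluded. The degree-$d$ bound is thus strictly below $\tau^*$, while $\ell_k=\tau^*$.

\subsection{Effects of Arbitrary Strength}

If the effects can take arbitrarily many values, Theorem~\ref{thm:main}(d) shows that no finite $T$ always gives an exact bound. We therefore ask how far a fraction $\varepsilon$ of the pairs must exceed $\delta$ before $\cP_{[-1,\delta]}$ can be rejected from $M$ independent pairs. The value $M=\infty$ means that $P_\mu$ is known.

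\begin{theorem}\label{thm:rate}
For each $0<\kappa<1/2$ there is a constant $C$ with the following properties. Let $0<\varepsilon\le1/2$, suppose that $D=\min\{T,\log M\}\ge C\log(1/\varepsilon)$, and put
\[
r=\frac{\log^2(1/\varepsilon)}{T^{1/2}D^{3/2}}.
\]
\begin{enumerate}
\item[(a)] For every $\delta\in[-1,1]$ there is an explicit observable $c$, not depending on $\varepsilon$, such that $\langle c\rangle_P\le0$ for all $P\in\cP_{[-1,\delta]}$, and $\langle c\rangle_{P_\mu}\ge1$ for every $\kappa$-regular $\mu$ with
\[
\mu\big(\max(\tau_0,\tau_1)\ge\delta+Cr\big)\ge\varepsilon.
\]
For finite $M$, comparing the sample mean of $c$ with $1/2$ has both error probabilities at most $1/M$.
\item[(b)] If $|\delta|<1-2\kappa$, there are $\kappa$-regular populations $\mu_0,\mu_1$ with $\tau^*(\mu_0)\le\delta$ and $\mu_1(\tau_0\ge\delta+C'r)\ge\varepsilon$, whose samples of size $M$ are within total variation distance $1/M$. Here $C'>0$ depends only on $\kappa$ and $\delta$. For $M=\infty$, we have $P_{\mu_0}=P_{\mu_1}$.
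\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:rate}. Taking $M=\infty$ determines the accuracy of the limit of the LP hierarchy. In the worst case over $\kappa$-regular populations, $L_T$ falls short of the upper $\varepsilon$-quantile of $\max(\tau_0,\tau_1)$ by an amount of order $\log^2(1/\varepsilon)/T^2$. Our observable attains this order with no optimization. By comparison, the effect in a single pair can be estimated only to order $T^{-1/2}$.

\subsection{More Actions and Mutual Influence}

Now let the actions lie in arbitrary finite sets. Write $\Gamma_a(b,b')=P(B_t=b'\mid A_{t-1}=a,\ B_{t-1}=b)$, and call a type non-causal if $\Gamma_a$ does not depend on $a$.

\begin{theorem}\label{thm:general}
In each setting below there is an observable whose expectation is non-negative for all types, zero for all non-causal types, and positive for every other admissible type.
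\begin{enumerate}
\item[(a)] The model is otherwise unchanged, $T=7$, and a type is admissible if all its initial and transition probabilities are positive.
\item[(b)] A type is any time-homogeneous Markov chain for $(A_t,B_t)$ on the $n$ joint states, $T=\binom n2+4n-1$, and a type is admissible if the chain is irreducible.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:general}. The length in (a) does not depend on the number of actions. Part (b) lets Bob influence Alice, and lets their simultaneous actions be correlated given the previous state.

\section{Related work}

The model, the classes $\cP_\Delta$, and the use of exchangeability identities as tests are due to VG \cite{vg}, who had earlier proposed a semidefinite hierarchy \cite{vg11}. They found equalities for $T=4$ that particular influence models violate. Theorem~\ref{thm:main}(b) shows that no collection of constraints of that length is complete. Our positive results are consistent with \cite{st}, since they rely on repeated observation of stationary dynamics. Other approaches bound the strength of the confounding \cite{vdw,clark}, or recover the hidden traits from a model of the network \cite{ms}.

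Partial exchangeability is the basis of de Finetti's theorem for Markov chains \cite{df}. Browning and Carro identify mixtures of binary chains from a number of time steps that grows with the number of types \cite{bc13,bc14}. Here the number of types is unrestricted, and the mixture itself is not identified. Using repeated outcomes to learn about heterogeneous effects is a familiar idea in panel data \cite{ab,cfhn}, and de Paula and Tamer obtain weighted second moments from products of repeated outcomes \cite{dpt}. Once weighted moments are available, Eq.~\ref{eq:eig} is the classical moment matrix method \cite{lindsay}. We have not found the exact thresholds of Theorem~\ref{thm:main} in this literature. For logit panels with Markov feedback, Shin shows that conditioning on transition counts removes all information about the covariate's coefficient \cite{shin}. Accordingly, the test in Theorem~\ref{thm:general}(b) compares paths with different counts.

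Theorem~\ref{thm:rate} adapts a method of Carpentier, Delattre, Roquain and Verzelen \cite{cdrv}. They estimate the smallest mean in a Gaussian sample by composing a Chebyshev polynomial with an exponential, and their rate is the Gaussian analogue of ours for $T\ge\log M$. We replace the exponential by a finite product, cover the range $T<\log M$, and keep the test valid for chains that rarely or never visit some states. The lower bound uses standard moment matching, as in \cite{wy,cdrv} and, for binomial mixtures, \cite{kwb}.

\section{Discussion}

The results bear on study design. In this model, four time steps suffice to recover a common effect. Six are necessary and sufficient to decide whether any positive fraction of the population is influenced.

There are limits. Like VG, we assume stationary dynamics, so a common cause that changes over time can also produce a rejection. The finite-sample statements assume independent pairs. The constants in Theorem~\ref{thm:rate} establish the rate but are far too large for practical use, and for a particular population our bounds may be weaker than $L_T$. Finally, we do not know the smallest possible lengths in Theorem~\ref{thm:general}.

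\appendix

\section{The Optimal Rate}\label{app:rate}

We prove Theorem~\ref{thm:rate}. Write $\Ch_m$ for the Chebyshev polynomial of degree $m$.

\subsection{Upper Bound}

Set
\[
n_*=\frac{\kappa^2(T-1)}2,\qquad
m=\Big\lfloor\min\Big\{\frac{n_*}{204},\frac{\log M}{192}\Big\}\Big\rfloor,\qquad
N=\Big\lfloor\frac{n_*}m\Big\rfloor,\qquad
\lambda=N^{-1/2},\qquad H=e^{48m}.
\]
Let $\Lambda=\log(26/\varepsilon)\le6\log(1/\varepsilon)$ and $\eta=\Lambda^2/(m^2\sqrt N)$. If $C$ is large enough in terms of $\kappa$, then $m\ge\Lambda$, and $m$ is at least a constant multiple of $D$. Also $N\ge204$ and $N\ge n_*/(2m)$. Enlarging $C$ if necessary, we get $\eta\le Cr$.

Fix a type. Generate Bob's actions from four independent i.i.d.\ sequences $(\xi^{ab}_l)_{l\ge1}$, independent of $A$ and $B_1$: after the $l$th visit to the joint state $(a,b)$, his next action is $\xi^{ab}_l$. Fix $b$. The variables $X_l=\xi^{1b}_l-\xi^{0b}_l\in[-1,1]$ are i.i.d.\ with mean $\tau_b$. Write $z=\tau_b-\delta$ and $u=(1+\lambda z)^N$.

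\paragraph{A statistic of the $X_l$.} Let $a_0,\dots,a_m$ be the coefficients of the polynomial $u\mapsto\Ch_m(2u-1)$. Its roots are positive, so the coefficients alternate in sign and $\sum_j|a_j|=|\Ch_m(-3)|\le6^m$. Define
\[
Y=\sum_{j=0}^ma_j\prod_{l=1}^{jN}\big(1+\lambda(X_l-\delta)\big),\qquad\text{so that}\qquad\Ex Y=\Ch_m(2u-1).
\]
Let $\bar Y$ be $Y$ clipped to $[-H,H]$. If $z\le20\lambda$, each factor has second moment at most $1+2\lambda z+4\lambda^2\le1+44/N$. Minkowski's inequality then gives $\Ex Y^2\le36^me^{44m}\le H$, and so
\[
|\Ex\bar Y-\Ex Y|\le\Ex Y^2/H\le1\qquad(z\le20\lambda).
\]
Let $\mathcal E$ be the event that the average of $X_1,\dots,X_{mN}$ is at least $\delta+10\lambda$. By Hoeffding's inequality, $P(\mathcal E)\le e^{-50m}$ if $z\le0$, and $P(\mathcal E)\ge1-e^{-50m}$ if $z>20\lambda$. Put $Z=\bar Y+4H\one_{\mathcal E}\in[-H,5H]$. There are three cases.
\begin{itemize}
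\item If $z\le0$, then $0\le u\le1$ and $|\Ex Y|\le1$. Hence $-2\le\Ex Z\le2+4e^{-2m}\le3$.
\item If $0<z\le20\lambda$, then $\Ex Z\ge\Ch_m(2u-1)-1\ge0$. If also $z\ge\eta$, then $u-1\ge\sqrt Nz\ge(\Lambda/m)^2$. Since $\Lambda\le m$, this gives
\[
\Ch_m(2u-1)\ge\tfrac12\big(\sqrt u+\sqrt{u-1}\big)^{2m}\ge\tfrac12(1+\Lambda/m)^{2m}\ge\tfrac12e^\Lambda=13/\varepsilon.
\]
\item If $z>20\lambda$, then $\Ex Z\ge H\ge e^\Lambda$.
\end{itemize}
Thus $\Ex Z\ge-2$ always, $\Ex Z\le3$ for $z\le0$, and $\Ex Z\ge13/\varepsilon-1$ for $z\ge\eta$.

\paragraph{Making it observable.} Let $\mathcal V$ be the event that each of $(0,b)$ and $(1,b)$ is visited at least $mN$ times during steps $1,\dots,T-1$. On $\mathcal V$, the data determine $Z$. So we can define an observable $c^{(b)}$ to be $Z$ on $\mathcal V$ and $-H$ elsewhere. We have $c^{(b)}\le Z$ for every type.

For a $\kappa$-regular type, each joint state has conditional probability at least $\kappa^2$ at every step. Its number of visits therefore dominates a binomial variable with mean $2n_*$. The Chernoff bound gives $P(\mathcal V^c)\le2e^{-n_*/4}\le2e^{-51m}$, and hence
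\[
\Ex c^{(b)}\ge\Ex Z-6H\,P(\mathcal V^c)\ge\Ex Z-1.
\]

Take $c=c^{(0)}+c^{(1)}-6$. Its expectation is at most $0$ for every type in $\cK_{[-1,\delta]}$. It is at least $-12$ for every $\kappa$-regular type, and at least $13/\varepsilon-12$ if that type has an effect of at least $\delta+\eta$. Averaging over types proves both inequalities in (a).

Finally, let $M$ be finite. The range of $c$ has length at most $12H$, and $H^2\le\sqrt M$. By Hoeffding's inequality, each error probability is at most $\exp(-\sqrt M/288)$. This is at most $1/M$, because $m\ge1$ forces $M\ge e^{192}$. \qed

\subsection{Lower Bound}

Let $\beta=(1+\delta)/2$, and consider the types $x_z$ with
\[
\pi_0=\rho_0=p_0=p_1=\tfrac12,\qquad s_{00}=s_{11}=\beta,\qquad s_{01}=1-\beta,\qquad s_{10}=1-\beta-z.
\]
They have $\tau_0=\delta+z$ and $\tau_1=\delta$. Set
\[
\zeta=\min\Big\{\frac{1-|\delta|}2-\kappa,\ \kappa e^{-3}\Big\},\qquad
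d=\lceil D\rceil,\qquad v=\zeta\sqrt{d/T},\qquad
\eta=\frac{v\log^2(1/\varepsilon)}{4d^2}.
\]
We may assume $C\ge2$. Then $d\le T$, $d\le2D$ and $\zeta r/12\le\eta\le v\le\zeta$. The type $x_z$ is $\kappa$-regular for $|z|\le v$.

Let $0=z_0>\dots>z_d=-v$ be the points where $\Ch_d(1+2z_j/v)=(-1)^j$, and let $\phi_j$ be their Lagrange basis polynomials. The number $\phi_j(\eta)$ has sign $(-1)^j$. Interpolation therefore gives $\sum_j\phi_j(\eta)=1$ and
\[
W:=\sum_j|\phi_j(\eta)|=\Ch_d(1+2\eta/v)=\cosh\big(2d\operatorname{arsinh}\sqrt{\eta/v}\big)\le e^{2d\sqrt{\eta/v}}=1/\varepsilon.
\]
The signed measure with mass $1$ at $\eta$ and mass $-\phi_j(\eta)$ at each $z_j$ annihilates all polynomials of degree at most $d$. Its positive and negative parts each have mass $(1+W)/2$. Normalize them to probability measures $\nu_1$ and $\nu_0$. These have the same first $d$ moments. Moreover $\nu_0$ is supported in $[-v,0]$, and $\nu_1(\{\eta\})=2/(1+W)\ge\varepsilon$. Let $\mu_i$ be the law of $x_z$ when $z\sim\nu_i$, and take $C'=\zeta/12$.

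The data of one pair are a function of $\xi^{10}_1,\dots,\xi^{10}_T$, which are i.i.d.\ Bernoulli$(\beta+z)$, and of independent variables whose law does not depend on $z$. Relative to $z=0$, these Bernoulli variables have density $\prod_l(1+z\psi_l)$, where $\psi_l=(\xi^{10}_l-\beta)/(\beta(1-\beta))$. Under $z=0$, the products of the $\psi_l$ over distinct index sets are orthogonal, and $\Ex\psi_l^2=1/(\beta(1-\beta))\le\kappa^{-2}$. So the squared $L^2$ distance between the two mixture densities is
\begin{equation}\label{eq:chi}
\sum_{j=1}^T\binom Tj\frac{\big(\int z^j\,d(\nu_1-\nu_0)\big)^2}{(\beta(1-\beta))^j}.
\end{equation}
The terms with $j\le d$ vanish. If $D=T$, there are no others, and $P_{\mu_0}=P_{\mu_1}$. Otherwise $d\ge\log M$, and the sum is at most
\[
4\sum_{j>d}\Big(\frac{eTv^2}{j\kappa^2}\Big)^j\le4\sum_{j>d}e^{-5j}\le e^{-5d}\le M^{-5}.
\]
The total variation distance is then at most $M^{-5/2}$ for one pair, and at most $M^{-3/2}$ for $M$ pairs. This proves (b). \qed

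\medskip
For the claim after Corollary~\ref{cor:six}, take $\delta=0$, let $\nu_0$ be the point mass at $0$, and let $\nu_1$ be uniform on $\{\pm\sqrt V\}$. Eq.~\ref{eq:chi} is then a $\chi^2$ divergence, and it is $O(V^2)$ for fixed $T$. For $M$ pairs the divergence is at most $(1+O(V^2))^M-1$, which tends to zero if $M=o(V^{-2})$.

\section{More Complete Tests}\label{app:general}

We prove Theorem~\ref{thm:general}.

\paragraph{(a)} Take two distinct actions of Alice, and call them $0$ and $1$. The strings
\[
0010111,\qquad0011011,\qquad0110011,\qquad0111001
\]
each contain the transitions $00$ and $10$ once, and $01$ and $11$ twice. So they have a common probability $q$. All four have $(A_1,A_3)=(0,1)$, while $(A_2,A_4)$ runs through $00,01,10,11$. Add their indicators with signs $+,-,-,+$, and multiply by $\one\{B_2=B_4,\ B_3=B_5\}$. The expectation is
\[
q\sum_{b,b'}P(B_2=b\mid A_1=0)\,\Gamma_1(b',b)\,\big(\Gamma_0(b,b')-\Gamma_1(b,b')\big)^2.
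\]
Summing over all pairs of Alice's actions gives the required observable.

\paragraph{(b)} Treat the entries $Q_{yz}$ of the joint transition matrix as indeterminates. Call a monomial \emph{balanced} if its edges form a union of directed cycles, with loops and repetitions allowed. Call a polynomial balanced if all its monomials are. By the Leibniz formula, $\det(I-Q)$ is balanced of degree at most $n$. Likewise, the principal minor $\theta_y$ of $I-Q$ that omits state $y$ is balanced of degree at most $n-1$. The operator $Q_{yz}\,\partial/\partial Q_{yz}$ only rescales monomials, so
\[
J_{yz}=-Q_{yz}\frac{\partial\det(I-Q)}{\partial Q_{yz}}=Q_{yz}\operatorname{adj}(I-Q)_{zy}
\]
is also balanced of degree at most $n$.

We now use the classical cofactor argument for stationary distributions. If $Q$ is stochastic and irreducible, the kernel of $I-Q$ consists of the constant vectors. Each column of the adjugate lies in this kernel, so $J_{yz}=\theta_yQ_{yz}$. By continuity, this identity holds for all stochastic $Q$. For irreducible $Q$ we also have $\theta_y>0$, since deleting state $y$ leaves a matrix of spectral radius less than one.

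For $y=(a,b)$, $y'=(a',b)$ and any $b'$, it follows that
\[
\sum_{z=(\cdot,\,b')}\big(\theta_{y'}J_{yz}-\theta_yJ_{y'z}\big)=\theta_y\theta_{y'}\big(\Gamma_a(b,b')-\Gamma_{a'}(b,b')\big).
\]
Let $\Psi$ be the sum of the squares of the left-hand sides, over all $a,a',b,b'$. It is balanced of degree at most $4n-2$. It vanishes on non-causal types and is positive on all other irreducible types.

Let $\omega$ be the probability that the first $1+\binom n2$ observations include all $n$ states. It is positive for irreducible chains: once $i$ states have been seen, a shortest route to a new state has at most $i$ transitions. Each term of $\omega\Psi$ is a constant, times the probability of a path through all the states, times a balanced monomial. Splice each cycle of the monomial into the path at one of the cycle's vertices. This gives a path of at most $\binom n2+4n-1$ observations whose probability is exactly the product. Hence $\omega\Psi$ is the expectation of an observable, and it has the required properties. \qed

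\begin{thebibliography}{99}

\bibitem{ab} M.~Arellano and S.~Bonhomme. Identifying distributional characteristics in random coefficients panel data models. \emph{Review of Economic Studies}, 79, 2012.

\bibitem{bc13} M.~Browning and J.~M. Carro. The identification of a mixture of first-order binary Markov chains. \emph{Oxford Bulletin of Economics and Statistics}, 75:455--459, 2013.

\bibitem{bc14} M.~Browning and J.~M. Carro. Dynamic binary outcome models with maximal heterogeneity. \emph{Journal of Econometrics}, 178:805--823, 2014.

\bibitem{cdrv} A.~Carpentier, S.~Delattre, E.~Roquain and N.~Verzelen. Estimating minimum effect with outlier selection. \emph{Annals of Statistics}, 49, 2021. arXiv:1809.08330.

\bibitem{cfhn} V.~Chernozhukov, I.~Fern\'andez-Val, J.~Hahn and W.~Newey. Average and quantile effects in nonseparable panel models. \emph{Econometrica}, 81, 2013.

\bibitem{clark} D.~A. Clark. Sensitivity bounds and conservative inference for contagion under latent homophily. arXiv:2606.18197, 2026.

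\bibitem{dpt} \'A.~de Paula and E.~Tamer. Stochastic potential choices and outcomes. arXiv:2607.21413, 2026.

\bibitem{df} P.~Diaconis and D.~Freedman. De Finetti's theorem for Markov chains. \emph{Annals of Probability}, 8:115--130, 1980.

\bibitem{kwb} L.~Kania, L.~Wasserman and S.~Balakrishnan. Testing random effects for binomial data. arXiv:2504.13977, 2025.

\bibitem{lindsay} B.~G. Lindsay. Moment matrices: applications in mixtures. \emph{Annals of Statistics}, 17, 1989.

\bibitem{ms} E.~McFowland III and C.~R. Shalizi. Estimating causal peer influence in homophilous social networks by inferring latent locations. \emph{Journal of the American Statistical Association}, 118, 2023.

\bibitem{st} C.~R. Shalizi and A.~C. Thomas. Homophily and contagion are generically confounded in observational social network studies. \emph{Sociological Methods \& Research}, 40:211--239, 2011.

\bibitem{shin} S.~Shin. Sufficient statistics for Markovian feedback processes and unobserved heterogeneity in dynamic panel logit models. arXiv:2511.02816, 2025.

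\bibitem{vdw} T.~J. VanderWeele. Sensitivity analysis for contagion effects in social networks. \emph{Sociological Methods \& Research}, 40:240--255, 2011.

\bibitem{vg11} G.~Ver Steeg and A.~Galstyan. A sequence of relaxations constraining hidden variable models. In \emph{UAI}, 2011. arXiv:1106.1636.

\bibitem{vg} G.~Ver Steeg and A.~Galstyan. Statistical tests for contagion in observational social network studies. In \emph{AISTATS}, PMLR 31:563--571, 2013. arXiv:1211.4889.

\bibitem{wy} Y.~Wu and P.~Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. \emph{Annals of Statistics}, 47, 2019. arXiv:1504.01227.

\end{thebibliography}

\end{document}
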